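# A Polynomial-Time Approximation Scheme for Sub-Gaussian Median-of-Means Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sub-Gaussian intrinsic moment norm of a random vector is a supremum of moments over all directions. Median-of-Means (MoM) estimates each moment, but the supremum is a nonconvex problem that is hard to approximate for general data. For sub-Gaussian data, polynomial-time methods were known to certify an upper bound within a universal factor of the norm. We show that the supremum can be computed to any fixed accuracy, together with a nearly optimal direction, in time polynomial in the dimension. This holds for every sub-Gaussian distribution and every moment process of fixed degree, even when a constant fraction of the sample is replaced by outliers. We apply the result to Lipschitz ridge losses, where it gives proper agnostic learning, and to the intrinsic moment norm.

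**Keywords:** Median-of-Means; sub-Gaussian intrinsic moment norm; projection pursuit; convex order; contaminated data

**MSC:** 62G35; 60E15; 68W25

## 1. Introduction

Many finite-sample guarantees in machine learning depend on a sub-Gaussian constant of the data. This constant is rarely known, and the sample from which it must be estimated is often high-dimensional and contaminated.

The Median-of-Means (MoM) method, which goes back to Ref. [1], is a standard tool for such samples (see Ref. [2]). Ref. [3] introduced the sub-Gaussian intrinsic moment norm, which yields tight constants and can be estimated by MoM. Ref. [4], the starting point of this paper, studied this estimator, suprema of MoM processes over a Lipschitz ball, and MoM with outliers. Ref. [5] obtained minimax bounds for the related variance proxy. These norm estimators concern a real random variable. For a vector $X\in\mathbb R^d$ one needs quantities such as
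$$\max_{|v|=1}\mathbb E\langle v,X\rangle^{k}.$$
The moments can be estimated uniformly in $v$ (see Ref. [6]). The difficulty is to find the maximum, which is also the basic computational problem of projection pursuit [7].

For general data, Ref. [8] showed under the Exponential Time Hypothesis that even for $k=4$ no polynomial-time algorithm achieves a constant factor. For sub-Gaussian data, Ref. [9] proved that a sum-of-squares relaxation certifies the bound $(C\sigma\sqrt k)^k$, where $\sigma$ is the sub-Gaussian constant. That theorem loses the universal factor $C$ and does not produce a direction. Additive approximations in quasi-polynomial time are known for quartic forms arising from one-way quantum measurements [10,11]. In agnostic learning, polynomial regression [12] handles many distributions but returns a polynomial instead of a direction, while Ref. [13] finds a direction when $X$ is exactly Gaussian.

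We prove that sub-Gaussianity alone makes the maximization tractable to any fixed accuracy. To our knowledge, this was not known even for the fourth moment. The proof has two parts. A universality lemma shows that a solution of the relaxation can be rounded almost without loss if its linear and quadratic forms have small variance. A matrix random walk then finds such a solution with inverse-polynomial probability.

Section 2 proves the main theorem and shows that the exponent in the running time must depend on the accuracy. Section 3.1 treats Lipschitz ridge losses, and Section 3.2 treats the intrinsic moment norm. Section 4 allows a fraction of outliers that does not depend on the dimension.

## 2. Maximizing Sub-Gaussian MoM Processes without Outliers

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $Z$ be a standard Gaussian vector with law $\gamma$. For matrices, $\|\cdot\|_{\rm op}$ is the operator norm, $\|\cdot\|_1$ is the trace norm, and $\langle M,N\rangle=\operatorname{tr}(MN^\top)$. The symbol $C_k$ denotes a number of the form $(Ck)^{Ck}$, with a universal $C$ that may change between occurrences.

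Running times count real arithmetic operations and Gaussian draws. As usual, spectral decompositions are treated as polynomial-time operations, and semidefinite programs are solved to a prescribed accuracy in polynomial time [14].

**Definition 1** (vector form of the norm in Ref. [3])**.** *For an integer $\kappa\ge1$, put*
$$\|X\|_{G,\kappa}=\max_{v\in\mathbb S}\max_{1\le j\le\kappa}\left[\frac{\mathbb E\langle v,X\rangle^{2j}}{(2j-1)!!}\right]^{1/(2j)},\qquad \|X\|_G=\sup_\kappa\|X\|_{G,\kappa}.$$

The vector $X$ need not be centered. Fix $k\ge2$, and let $Y=(Y_1,\dots,Y_k)\in[-1,1]^k$ depend on $X$ in any way. The function to be maximized is
$$F(v)=\sum_{j=1}^k\mathbb E\big[Y_j\langle v,X\rangle^j\big],\qquad F^*=\max_{v\in\mathbb S}F(v).\tag{1}$$
Replacing $Y$ by $-Y$ covers minimization.

Split $n=KB$ i.i.d. copies of $(X,Y)$ into $K$ blocks of size $B$. Estimate each entry of $T_j=\mathbb E[Y_jX^{\otimes j}]$ by the median of its block means. This gives tensors $\widehat T_j$ and the MoM process $\widehat F(v)=\sum_j\langle\widehat T_j,v^{\otimes j}\rangle$.

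**Theorem 1.** *Let $\|X\|_G\le1$ and $\eta,\delta\in(0,1/2)$. Take $B=\lceil C_kd^k\eta^{-2}\rceil$ and $K=\lceil8\log(2kd^k/\delta)\rceil$. There is a randomized algorithm that runs in time $(2d)^{C_k/\eta^3}\log(1/\delta)$ and returns $\hat v\in\mathbb S$ such that*
$$\mathbb P\Big(F(\hat v)\ge F^*-\eta\ \text{ and }\ |\widehat F(\hat v)-F^*|\le\eta\Big)\ge1-\delta.$$

The theorem assumes no independence of coordinates, no symmetry and no density.

A *pseudo-expectation* is a linear functional $L$ on polynomials in $v$ of degree at most $2k$ such that
$$L[1]=1,\qquad L[q^2]\ge0\ \ (\deg q\le k),\qquad L[(|v|^2-1)q]=0\ \ (\deg q\le2k-2).$$
These functionals form a compact convex set $\mathcal L$, described by a semidefinite program of size $(2d)^{O(k)}$. The set contains the evaluation at each point of $\mathbb S$. Its members satisfy the Cauchy–Schwarz inequality for polynomials of degree at most $k$. Write
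$$\operatorname{Var}_Lq=L[q^2]-L[q]^2,\qquad\|q\|_*=\max_{L\in\mathcal L}|L[q]|\ \ge\ \max_{\mathbb S}|q|.$$
Applying Cauchy–Schwarz to each entry gives $\|L[v^{\otimes j}]\|_{\rm F}\le1$ for $j\le2k$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Hence
$$\|\langle T,v^{\otimes j}\rangle\|_*\le\|T\|_{\rm F}.\tag{2}$$

Let $\mathcal C$ be the class of integrable random vectors $U$ such that $\mathbb Ef(U)\le\mathbb Ef(Z)$ for all convex $f:\mathbb R^d\to\mathbb R$. We use the following strengthening of Talagrand's comparison theorem.

**Lemma 1** (van Handel [15])**.** *There is a universal $c_0\ge1$ with the following property. If $U$ is centered and $\mathbb P(|\langle v,U\rangle|>t)\le2e^{-t^2/2}$ for all $v\in\mathbb S$ and $t\ge0$, then $U/c_0\in\mathcal C$.*

Suppose that $\|X\|_G\le1$, and let $\chi$ be an independent uniform sign. Expanding the exponential gives $\mathbb Ee^{t\langle v,\chi X\rangle}\le e^{t^2/2}$ for $v\in\mathbb S$. Therefore $\chi X/c_0\in\mathcal C$.

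For $L\in\mathcal L$ and $1\le j\le k$, the function $x\mapsto L[\langle v,x\rangle^{2j}]$ is convex. Indeed, its second derivative in direction $a$ is a positive multiple of $L[(\langle v,x\rangle^{j-1}\langle v,a\rangle)^2]$. Its Gaussian mean is $(2j-1)!!$, so
$$\mathbb E\,L[\langle v,U\rangle^{2j}]\le(2j-1)!!\quad(U\in\mathcal C),\qquad\mathbb E\,L[\langle v,X\rangle^{2j}]\le c_0^{2j}(2j-1)!!.\tag{3}$$
This recovers the theorem of Ref. [9]. By Cauchy–Schwarz, it also gives $\|F\|_*\le C_k$.

The next lemma extends the comparison to nonconvex functions. We will apply it to an error term, where the factor $c_0$ does no harm. Its first step, which splits $\gamma$ into log-concave pieces, is an idea of Ref. [16]. Its second step uses a Stein kernel in the manner of Ref. [18].

**Lemma 2.** *For every polynomial $p$ on $\mathbb R^d$,*
$$\sup_{U\in\mathcal C}\mathbb E|p(U)|\le\mathbb E|p(Z)|+\frac12\sup_{U\in\mathcal C}\mathbb E\|\nabla^2p(U)\|_1.$$

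**Proof of Lemma 2.** Every $U\in\mathcal C$ is the limit, in all $L^q$ with $q<\infty$, of $(1-1/m)\mathbb E[U\mid\mathcal G_m]$ for suitable increasing finite $\sigma$-fields $\mathcal G_m$. These conditional expectations belong to $\mathcal C$. We may therefore assume that $U$ takes finitely many values $x_i$, with probabilities $\alpha_i>0$, and that $U/\lambda\in\mathcal C$ for some $\lambda\in(0,1)$. In particular, $\mathbb EU=0$.

*Step 1: splitting $\gamma$.* For affine functions $\ell_i$ on $\mathbb R^d$, consider
$$J=\mathbb E\log\sum_i\alpha_ie^{\ell_i(Z)}-\sum_i\alpha_i\ell_i(x_i).$$
Adding the same affine function to all $\ell_i$ leaves $J$ unchanged. We may thus minimize over the subspace $\sum_i\alpha_i\ell_i=0$. On this subspace, $f=\max_i\ell_i$ is convex and nonnegative, and
$$\sum_i\alpha_i\ell_i(x_i)=\lambda\sum_i\alpha_i\ell_i(x_i/\lambda)\le\lambda\,\mathbb Ef(U/\lambda)\le\lambda\,\mathbb Ef(Z).$$
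Hence $J\ge\log\min_i\alpha_i+(1-\lambda)\mathbb Ef(Z)$. The quantity $\mathbb Ef(Z)$ is continuous and positively homogeneous in $(\ell_i)$, and it vanishes only when all $\ell_i$ vanish. So $J$ attains its minimum.

At a minimizer, put $\pi_i=\alpha_ie^{\ell_i}/\sum_l\alpha_le^{\ell_l}$. The first-order conditions are
$$\mathbb E\pi_i(Z)=\alpha_i,\qquad\mathbb E[Z\pi_i(Z)]=\alpha_ix_i.$$
Thus $\nu_i=\pi_i\gamma/\alpha_i$ is a probability measure with mean $x_i$, and $\sum_i\alpha_i\nu_i=\gamma$. Each $\pi_i$ is log-concave.

Caffarelli's theorem [17] states that a probability measure with a log-concave density relative to $\gamma$ is the image of $\gamma$ under a 1-Lipschitz map. Let $\Psi_i$ be such a map for $\nu_i$.

*Step 2: interpolation.* Let $Z'$ be an independent copy of $Z$, and put $Z_t=tZ+\sqrt{1-t^2}Z'$. For $f,g$ in the Gaussian Sobolev space $W^{1,2}(\gamma)$, the Gaussian covariance identity (see Ref. [18]) reads
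$$\operatorname{Cov}(f(Z),g(Z))=\int_0^1\mathbb E\langle\nabla f(Z),\nabla g(Z_t)\rangle\,dt.$$
Put $U_{i,s}=(1-s)x_i+s\Psi_i(Z)$. Applying the identity to each coordinate gives
$$\begin{aligned}\frac d{ds}\mathbb Ep(U_{i,s})&=\mathbb E\langle\nabla p(U_{i,s}),\Psi_i(Z)-x_i\rangle\\&=s\int_0^1\mathbb E\operatorname{tr}\big[\nabla^2p(U_{i,s})\,D\Psi_i(Z)\,D\Psi_i(Z_t)^\top\big]\,dt.\end{aligned}$$
Since $\|D\Psi_i\|_{\rm op}\le1$ almost everywhere,
$$|p(x_i)|\le\mathbb E|p(\Psi_i(Z))|+\int_0^1s\,\mathbb E\|\nabla^2p(U_{i,s})\|_1\,ds.$$
Now choose an index $I$ with law $(\alpha_i)$, independently of $Z$. Then $x_I\in\mathcal C$ and $\Psi_I(Z)\sim\gamma$. By convexity, $U_{I,s}\in\mathcal C$ for every $s\in[0,1]$. Averaging the last inequality over $I$ proves the lemma. □

Call $L\in\mathcal L$ *$\theta$-concentrated* if
$$\operatorname{Var}_L\langle a,v\rangle\le\theta^2,\qquad\operatorname{Var}_L(v^\top Mv)\le4\theta^2\tag{4}$$
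for all $a\in\mathbb S$ and all symmetric $M$ with $\|M\|_{\rm op}\le1$. The next lemma shows that inner products with a sub-Gaussian vector cannot distinguish such an $L$ from a Gaussian law. For Gaussian $X$ and a true distribution $L$, this is the phenomenon of Ref. [19].

**Lemma 3** (Universality)**.** *Let $L$ be $\theta$-concentrated, and let $\xi$ be Gaussian with $\mathbb E\xi=L[v]$ and $\mathbb E\xi\xi^\top=L[vv^\top]$. For every $F$ of the form (1) with $\|X\|_G\le1$,*
$$\mathbb E\big|F(\xi/|\xi|)-L[F]\big|\le C_k\theta.$$

**Proof of Lemma 3.** Put $\mu=L[v]$, $S=L[vv^\top]$ and $\Sigma=S-\mu\mu^\top$. Then $\Sigma\succeq0$, $\|\Sigma\|_{\rm op}\le\theta^2$ and $\|S\|_1=\mathbb E|\xi|^2=1$. In particular, $\xi\ne0$ almost surely and $\mathbb E|\xi|^{2k}\le C_k$.

Define $L'[q]=\mathbb Eq(\xi)$. The functional $L'$ also satisfies (4), because
$$\operatorname{Var}(\xi^\top M\xi)=2\operatorname{tr}(M\Sigma M\Sigma)+4\mu^\top M\Sigma M\mu\le2\theta^2\operatorname{tr}\Sigma+4\theta^2|\mu|^2\le4\theta^2.$$
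Taking $M=I$ gives
$$\mathbb E(|\xi|-1)^2\le\mathbb E(|\xi|^2-1)^2\le4\theta^2.\tag{5}$$

For $0\le j\le k$, set
$$p_j(x)=(L-L')[\langle v,x\rangle^j],\qquad u_j(x)=L[\langle v,x\rangle^{2j}]^{1/2}+L'[\langle v,x\rangle^{2j}]^{1/2}.$$
We have $p_0=p_1=0$. By (3) and the moment bound for $|\xi|$, we also have $\mathbb Eu_j(U)^2\le C_k$ for all $U\in\mathcal C$. Differentiation gives
$$\nabla p_j(x)=j\Big\{p_{j-1}(x)\mu+(L-L')\big[\langle v,x\rangle^{j-1}(v-\mu)\big]\Big\},$$
$$\nabla^2p_j(x)=j(j-1)\Big\{p_{j-2}(x)S+(L-L')\big[\langle v,x\rangle^{j-2}(vv^\top-S)\big]\Big\}.$$
Pair the first identity with a unit vector, and the second with a symmetric matrix of operator norm one. Cauchy–Schwarz and (4) yield
$$|\nabla p_j|\le j\big(|p_{j-1}|+\theta u_{j-1}\big),\qquad\|\nabla^2p_j\|_1\le j(j-1)\big(|p_{j-2}|+2\theta u_{j-2}\big).\tag{6}$$

We first bound $g_j=(\mathbb Ep_j(Z)^2)^{1/2}$. The mean $\mathbb Ep_j(Z)$ is zero for odd $j$. For even $j$ it equals $(j-1)!!\,(1-\mathbb E|\xi|^j)$. Factoring out $|\xi|^2-1$ and using (5) bounds its absolute value by $C_k\theta$. The Gaussian Poincaré inequality and (6) now give $g_j\le jg_{j-1}+C_k\theta$. By induction, $g_j\le C_k\theta$ for all $j\le k$.

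Next, let $b_j=\sup_{U\in\mathcal C}\mathbb E|p_j(U)|$. Lemma 2 and (6) give
$$b_j\le g_j+\binom j2(b_{j-2}+C_k\theta),\qquad b_0=b_1=0.$$
Hence $b_j\le C_k\theta$. Since $p_j$ is homogeneous, $\mathbb E|p_j(X)|=c_0^j\,\mathbb E|p_j(\chi X/c_0)|\le C_k\theta$. Consequently,
$$|L[F]-\mathbb EF(\xi)|=\Big|\sum_j\mathbb E[Y_jp_j(X)]\Big|\le C_k\theta.\tag{7}$$

Finally, Hölder's inequality gives $|\nabla F(w)|\le C_k(1+|w|^{k-1})$ for $w\in\mathbb R^d$. The Poincaré inequality for $\xi$ then gives $\operatorname{Var}F(\xi)\le C_k\theta^2$. The same gradient bound and (5) give $\mathbb E|F(\xi)-F(\xi/|\xi|)|\le C_k\theta$. Together with (7), these bounds prove the lemma. □

It remains to find a concentrated pseudo-expectation of nearly optimal value. Entropy is used for a similar purpose in correlation rounding [20] and in Ref. [10]. Those arguments suggest a relaxation of degree about $\log d$, and hence quasi-polynomial time. We keep the degree fixed by using a randomized form of matrix multiplicative weights [21].

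**Lemma 4.** *Let $\|X\|_G\le1$, and let $\widehat F$ be any polynomial of degree at most $k$ with $\|\widehat F-F\|_*\le\beta\le1$. Given any positive multiple of $\widehat F$ and $\eta,\delta\in(0,1/2)$, one can compute in time $(2d)^{C_k/\eta^3}\log(1/\delta)$ a vector $\hat v\in\mathbb S$ such that*
$$\mathbb P\big(F(\hat v)\ge F^*-\eta-4\beta\big)\ge1-\delta.$$

**Proof of Lemma 4.** If $\|\widehat F\|_*=0$, any unit vector works. Otherwise, compute $s$ with $\|\widehat F\|_*\le s\le2\|\widehat F\|_*$. By (3), $s\le C_k$. The algorithm uses only $\widehat F/s$, so a positive multiple of $\widehat F$ is sufficient input.

*The algorithm.* Let $W(v)=\frac12(1,v)(1,v)^\top$. For $v\in\mathbb S$, this is a positive semidefinite matrix of order $d+1$ and trace one. Let $\mathcal A$ be the set of laws of centered Gaussian symmetric matrices $A$ of order $d+1$ with $\mathbb EA^2\preceq I$. When such laws are identified with their covariances, $\mathcal A$ is a compact convex set given by linear matrix inequalities.

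Fix $\tau\in(0,1)$. For a symmetric matrix $\rho$, define
$$\Gamma_\rho(L,Q)=\frac{L[\widehat F]}s-\frac1{\tau^2}\,\mathbb E_{A\sim Q}L\big[\langle A,W(v)-\rho\rangle^2\big],\qquad(L,Q)\in\mathcal L\times\mathcal A.$$
This function is affine in $L$ and in the covariance of $Q$. By the minimax theorem and semidefinite programming, we can compute $(L,Q)$ such that
$$\min_{Q'\in\mathcal A}\Gamma_\rho(L,Q')\ge\max_{L''\in\mathcal L}\Gamma_\rho(L'',Q)-\tau.\tag{8}$$

Put $h=\tau^{3/2}/20$ and $N=\lfloor80\tau^{-3}\log(d+1)\rfloor+1$. A *run* starts from $H_0=0$ and does the following for $t=0,\dots,N-1$.

1. Set $\rho_t=e^{H_t}/\operatorname{tr}e^{H_t}$, and compute $(L_t,Q_t)$ satisfying (8) for $\rho=\rho_t$.
2. Draw a Gaussian vector $\xi_t$ with the first two moments of $L_t$, and record $\xi_t/|\xi_t|$.
3. Independently draw $A_t\sim Q_t$, and set $H_{t+1}=H_t+hA_t$.

Perform $\lceil2\cdot5^N\log(1/\delta)\rceil$ independent runs. Return the recorded vector with the largest value of $\widehat F$.

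For the analysis, fix a maximizer $v^*$ of $F$ and put $W^*=W(v^*)$. Call step $t$ *useful* if
$$\mathbb E_{A\sim Q_t}\langle A,W^*-\rho_t\rangle^2\le\tau^3.$$
Whether a step is useful is determined before $\xi_t$ and $A_t$ are drawn.

*A run contains a useful step with probability at least $5^{-N}$.* Consider the potential
$$\Phi_t=\log\operatorname{tr}e^{H_t}-\langle H_t,W^*\rangle.$$
It is nonnegative, and $\Phi_0=\log(d+1)$. Its increment is $\Phi_{t+1}-\Phi_t=D_t-h\zeta_t$, where
$$\zeta_t=\langle A_t,W^*-\rho_t\rangle,\qquad D_t=\log\operatorname{tr}e^{H_t+hA_t}-\log\operatorname{tr}e^{H_t}-h\langle A_t,\rho_t\rangle.$$
The function $H\mapsto\log\operatorname{tr}e^H$ is convex with gradient $\rho_t$ at $H_t$. Hence $D_t\ge0$.

Condition on the past, and write $A_t=\sum_iz_iM_i$ with independent standard normal $z_i$ and $\sum_iM_i^2\preceq I$. For a fixed symmetric $H$ and a random symmetric $A$, Corollary 3.3 of Ref. [22] states that $\mathbb E\operatorname{tr}e^{H+A}\le\operatorname{tr}\exp(H+\log\mathbb Ee^A)$. Applying it to one summand at a time gives
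$$\mathbb E\operatorname{tr}e^{H_t+hA_t}\le\operatorname{tr}\exp\Big(H_t+\frac{h^2}2\sum_iM_i^2\Big)\le e^{h^2/2}\operatorname{tr}e^{H_t}.$$
By Jensen's inequality, $\mathbb ED_t\le h^2/2$. By Markov's inequality, $\mathbb P(D_t>5h^2)\le1/10$.

If step $t$ is not useful, then $\zeta_t$ is centered Gaussian with variance greater than $\tau^3$. Thus $\mathbb P(\zeta_t\ge\tau^{3/2}/2)\ge3/10$. In this case, with conditional probability at least $1/5$,
$$\Phi_{t+1}-\Phi_t\le5h^2-h\tau^{3/2}/2=-\tau^3/80.\tag{9}$$
It follows that, with probability at least $5^{-N}$, every step either is useful or satisfies (9). Since $N\tau^3/80>\Phi_0$, inequality (9) cannot hold at all $N$ steps. This proves the claim.

*A useful step records a good vector with probability at least $1/2$.* At a useful step, take $L''$ in (8) to be evaluation at $v^*$. Then
$$\Gamma_{\rho_t}(L_t,Q')\ge\widehat F(v^*)/s-2\tau\qquad\text{for all }Q'\in\mathcal A.$$
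Taking $Q'$ concentrated at zero gives $L_t[\widehat F]\ge\widehat F(v^*)-2\tau s$. Hence
$$L_t[F]\ge F^*-2\beta-C_k\tau.$$
Next, let $Q'$ be the law of $zM$, where $z$ is standard normal and $M$ is symmetric with $\|M\|_{\rm op}\le1$. Since $\|\widehat F\|_*\le s$,
$$\operatorname{Var}_{L_t}\langle M,W(v)\rangle\le L_t[\langle M,W(v)-\rho_t\rangle^2]\le\tau^2(2+2\tau)\le4\tau^2.$$
The choices $M=\begin{pmatrix}0&a^\top\\a&0\end{pmatrix}$ and $M=\begin{pmatrix}0&0\\0&M'\end{pmatrix}$ give $\langle M,W(v)\rangle=\langle a,v\rangle$ and $\frac12v^\top M'v$, respectively. Therefore $L_t$ is $2\tau$-concentrated. By Lemma 3 and Markov's inequality, with conditional probability at least $1/2$,
$$F(\xi_t/|\xi_t|)\ge F^*-2\beta-C_k\tau.\tag{10}$$

*Conclusion.* Apply the second claim at the first useful step. Each run then records a vector satisfying (10) with probability at least $5^{-N}/2$. So some run does with probability at least $1-\delta$. Selecting by $\widehat F$ loses at most a further $2\beta$. Choose $\tau=\eta/C_k$. The time bound follows from $5^N\le5(d+1)^{129/\tau^3}$. □

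**Proof of Theorem 1.** By Hölder's inequality, each entry of $Y_jX^{\otimes j}$ has variance at most $\sigma^2=(2k-1)!!$. A block mean errs by more than $2\sigma/\sqrt B$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}$.

There are at most $kd^k$ entries. By (2), with probability at least $1-\delta/2$,
$$\|\widehat F-F\|_*\le2k\sigma\sqrt{d^k/B}\le\eta/10.$$
Apply Lemma 4 with accuracy $\eta/2$ and failure probability $\delta/2$. It gives $F(\hat v)\ge F^*-9\eta/10$, and both assertions follow. □

The exponent in Theorem 1 grows as $\eta$ decreases. Some growth is necessary.

**Proposition 1.** *Suppose that, for $k=4$ and $\delta=1/3$, the direction in Theorem 1 can be found in time $f(\eta)d^{O(1)}$ for a computable function $f$. Then the multicolored clique problem, which is W[1]-hard [23], has a randomized fixed-parameter algorithm.*

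**Proof of Proposition 1.** Take a graph with $q\ge3$ color classes, in which every edge joins different classes. Put $m=\binom q2$. We may assume that each set $E_{ab}$ of edges between two classes is nonempty. Index the coordinates of $v$ by edges, and set
$$w_e=v_e^2,\qquad D(w)=\sum_i\Big(\sum_{e\ni i}w_e\Big)^2,\qquad\Delta(w)^2=\sum_{a<b}\big(w(E_{ab})-1/m\big)^2.$$

If there is a multicolored clique, the uniform weight on its edges has $D=4/q$ and $\Delta=0$.

Suppose that there is none. On $\{\Delta=0\}$, the convex function $D$ is maximized by one edge from each $E_{ab}$. These edges use at least two vertices of some class, so $D\le4/q-2/m^2$. A general $w$ is within $\ell_1$-distance $\sqrt m\,\Delta(w)$ of $\{\Delta=0\}$, and $D$ is 4-Lipschitz for this distance. Hence
$$D-4m^3\Delta^2\le4/q-2/m^2+4\sqrt m\,\Delta-4m^3\Delta^2\le4/q-1/m^2.$$

Now let $\chi_i$ and $\chi_{ab}$ be independent uniform signs, and toss a fair coin. On heads, put $s_{\{i,j\}}=(\chi_i+\chi_j)/2$ and $Y_4=m^{-3}$. On tails, put $s_e=\chi_{ab}$ for $e\in E_{ab}$ and $Y_4=-1$. Set $Y_1=Y_2=Y_3=0$ and $X_e=\sqrt{(1+s_e)/2}\,Z_e$, with $Z$ independent. Then $\|X\|_G\le1$, and on $\mathbb S$,
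$$F(v)=\text{const}+\frac3{32m^3}\big(D(w)-4m^3\Delta(w)^2\big).$$
A direction of accuracy $\eta=1/(16m^5)$ therefore decides the clique problem. □

## 3. Applications

We apply Theorem 1 to the two objects considered in Ref. [4], a process over Lipschitz functions and the intrinsic moment norm, now in high dimension.

### 3.1. Optimization of MoM Processes over Lipschitz Ridge Functions

In this subsection, $Y$ is an arbitrary label. Let $\ell(z,y)$ be a measurable loss that we can evaluate, and suppose that it is 1-Lipschitz in $z\in\mathbb R^r$. We normalize it by $\ell(0,y)=0$, which does not change its minimizers. For $V\in\mathbb R^{r\times d}$, put
$$R(V)=\mathbb E\,\ell(VX,Y),\qquad R_*=\min_{\|V\|_{\rm F}\le1}R(V).$$

**Theorem 2.** *Let $\|X\|_G\le1$ and $\eta,\delta\in(0,1/2)$. With sample size and running time $(2d)^{C(r,\eta)}\log(1/\delta)$, one can compute $\widehat V$ with $\|\widehat V\|_{\rm F}\le1$ and a number $\widehat R$ such that*
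$$\mathbb P\big(R(\widehat V)\le R_*+\eta\ \text{ and }\ |\widehat R-R_*|\le\eta\big)\ge1-\delta.$$

**Remark 1.** *No convexity of $\ell$ and no model for $Y$ are assumed. Thus the first layer of a fixed Lipschitz network can be trained to within $\eta$ of its global optimum under any sub-Gaussian input law.*

*For classification, suppose also that $\mathbb P(|\langle v,X\rangle|\le t)\le Ct$ for all $v\in\mathbb S$ and $t>0$. The ramp loss $\min\{1,(1-yz/t)_+\}$ dominates the classification loss. At a unit vector, its mean exceeds the classification error by at most $Ct$. Rescaling it to be 1-Lipschitz, we obtain a homogeneous halfspace whose error is within any fixed $\eta$ of the best one, in polynomial time.*

**Remark 2.** *Let $Y=\pm1$ select one of two sub-Gaussian laws with equal probability, and take $\ell(z,y)=y\psi(z)$. Let $\psi$ range over a finite net of the Lipschitz ball used in the proof below. This estimates the max-sliced 1-Wasserstein distance between the two laws to any fixed accuracy in polynomial time.*

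**Proof of Theorem 2.** Expanding the exponential gives $\mathbb Ee^{\langle v,X\rangle^2/4}\le\sqrt2$ for $v\in\mathbb S$. By convexity,
$$\mathbb Ee^{|VX|^2/4}\le\sqrt2\qquad(\|V\|_{\rm F}\le1).\tag{11}$$

Let $\mathcal E$ be the space of continuous $f:\mathbb R^r\to\mathbb R$ such that $f(z)e^{-|z|^2/4}\to0$ at infinity, with norm $\sup_z|f(z)|e^{-|z|^2/4}$. Polynomials are dense in $\mathcal E$. Indeed, a functional that annihilates them is a measure $e^{-|z|^2/4}\nu(dz)$ with $\nu$ finite and signed. Its Fourier transform is entire and has zero Taylor series, so the measure vanishes.

The 1-Lipschitz functions that vanish at zero form a compact subset of $\mathcal E$. Each is determined, to any prescribed accuracy in $\mathcal E$, by its rounded values on a finite grid. Hence there is a finite list of polynomials without constant term, depending only on $(r,\eta)$, from which we can select $P_y$ with
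$$\|\ell(\cdot,y)-P_y\|_{\mathcal E}\le\eta/10.$$

The powers $\langle\omega,z\rangle^j$ with $|\omega|=1$ span the homogeneous polynomials of degree $j$. So there are $k\ge2$, $b\ge1$ and a finite set $\Omega$ of unit vectors, all depending only on $(r,\eta)$, such that
$$P_y(z)=b\,\mathbb E_\omega\sum_{j=1}^kc_j(y,\omega)\langle\omega,z\rangle^j,\qquad|c_j|\le1,$$
where $\omega$ is uniform on $\Omega$.

Draw an independent $\omega$ for each observation, and put
$$X'=(\omega\otimes X,0)\in\mathbb R^{rd+1},\qquad Y'_j=-c_j(Y,\omega).$$
The unit vectors of $\mathbb R^{rd+1}$ are the pairs $v=(V,t)$ with $\|V\|_{\rm F}^2+t^2=1$. Since $\langle v,X'\rangle=\langle V^\top\omega,X\rangle$, we have $\|X'\|_G\le1$. By (11), the function $F$ associated with $(X',Y')$ satisfies
$$|R(V)+bF(v)|\le\sqrt2\,\eta/10.$$
Theorem 1 with accuracy $\eta/(2b)$ completes the proof. □

### 3.2. MoM Estimation of the Intrinsic Moment Norm in High Dimension

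Put $m_j=\max_{v\in\mathbb S}\mathbb E\langle v,X\rangle^{2j}/(2j-1)!!$. In the next theorem the algorithm is given no bound on the norm.

**Theorem 3.** *Let $0<\|X\|_G<\infty$, $\kappa\ge1$, $k=2\kappa$ and $\eta,\delta\in(0,1/2)$. From $\lceil C_kd^k\eta^{-2}\log(d/\delta)\rceil$ observations, and in time $(2d)^{C_k/\eta^3}\log(1/\delta)$, one can compute $\hat m_1,\dots,\hat m_\kappa\ge0$ such that, with probability at least $1-\delta$,*
$$|\hat m_j-m_j|\le\eta\|X\|_G^{2j}\qquad(1\le j\le\kappa).\tag{12}$$
*On this event, $\widehat{\|X\|}=\max_{j\le\kappa}\hat m_j^{1/(2j)}$ is within $\eta^{1/(2\kappa)}\|X\|_G$ of $\|X\|_{G,\kappa}$. If $\|X\|_G=\|X\|_{G,\kappa}$, then*
$$(1-\eta)\|X\|_G\le\widehat{\|X\|}\le(1+\eta)\|X\|_G.\tag{13}$$

**Remark 3.** *The condition $\|X\|_G=\|X\|_{G,\kappa}$ is also used in the scalar analysis of Ref. [4] (Equation (7) there). Some such condition is needed even when $d=1$. An atom of mass $n^{-2}$ is almost never observed, yet it can make the norm arbitrarily large; see also Ref. [5]. Under the same condition, the certificate of Ref. [9] determines the norm up to a universal factor, and (13) replaces that factor by $1\pm\eta$.*

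**Proof of Theorem 3.** For each $j\le\kappa$, take $Y_{2j}=1$ and all other $Y_i=0$. Apply Theorem 1 to $X/\|X\|_G$ with failure probability $\delta/\kappa$.

The MoM process of the observed data is $\|X\|_G^{2j}$ times that of the rescaled data. Lemma 4 accepts any positive multiple, so the unknown scale is not needed. Let $\hat m_j$ be the positive part of the observed process at $\hat v$, divided by $(2j-1)!!$. This gives (12).

The second assertion follows from $|a^{1/(2j)}-b^{1/(2j)}|\le|a-b|^{1/(2j)}$ for $a,b\ge0$. For (13), note that $m_j\le\|X\|_G^{2j}$ for every $j$, with equality for some $j\le\kappa$. □

## 4. Maximizing MoM Processes with Distribution-Free Outliers

Entrywise medians tolerate outliers in only a minority of blocks. Since the block size grows with $d$, this is a vanishing fraction of the sample. To tolerate a constant fraction, we reweight inside each block, following the use of certified moments in robust estimation [24].

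Let $\varepsilon$ be a known bound on the fraction of outliers. Clip the observed labels to $[-1,1]^k$, and write $f_i(v)=\sum_jY_{ij}\langle v,X_i\rangle^j$. In block $b$, choose weights $w_i\in[0,1]$ with $\sum_iw_i\ge(1-4\varepsilon)B$ that minimize
$$\max_{L\in\mathcal L}\frac1B\sum_iw_iL[\langle v,X_i\rangle^{2k}]\tag{14}$$
to within a factor of two. This is a semidefinite program. Define
$$\widehat F_b=\frac1B\sum_iw_if_i,\qquad\mathrm{MoM}_K(v)=\operatorname{median}\big(\widehat F_1(v),\dots,\widehat F_K(v)\big).$$

**Theorem 4.** *Let $\|X\|_G\le1$ and $\eta,\delta\in(0,1/2)$. Suppose that*

*(H.1) The data are obtained from $n=KB$ i.i.d. copies of $(X,Y)$ by replacing at most $\varepsilon n$ of them. The positions and values of the replacements may depend on the whole sample.*

*(H.2) $\varepsilon\le\eta^2/C_k$, $B=\lceil C_kd^{2k}\eta^{-2}\rceil$ and $K=\lceil32\log(2/\delta)\rceil$.*

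*Then one can compute $\hat v\in\mathbb S$ in time $(2d)^{C_k/\eta^3}\log^2(1/\delta)$ such that*
$$\mathbb P\Big(F(\hat v)\ge F^*-\eta\ \text{ and }\ |\mathrm{MoM}_K(\hat v)-F^*|\le\eta\Big)\ge1-\delta.$$

**Remark 4.** *Rescaling $X$ multiplies (14) by a constant and does not change which weights are admissible. Theorem 4 can therefore replace Theorem 1 in both proofs of Section 3. Theorems 2 and 3 thus hold, with polynomial sample size and time, under a contamination fraction that does not depend on $d$.*

**Proof of Theorem 4.** A superscript $\circ$ refers to the data before replacement. Put $F_b^\circ=B^{-1}\sum_if_i^\circ$. Call block $b$ *good* if it contains at most $4\varepsilon B$ replacements and
$$\|F_b^\circ-F\|_*\le\frac\eta{20},\qquad\Big\|\frac1B\sum_i\langle v,X_i^\circ\rangle^{2k}-\mathbb E\langle v,X\rangle^{2k}\Big\|_*\le1.\tag{15}$$

By (2), both norms in (15) have expectation at most $C_kd^k/\sqrt B$. Thus (15) fails with probability at most $1/8$, independently across blocks. By Hoeffding's inequality, fewer than $K/4$ blocks violate (15), except with probability $e^{-K/32}\le\delta/2$. Fewer than $K/4$ blocks contain more than $4\varepsilon B$ replacements. We may therefore condition on data for which more than half of the blocks are good.

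Fix a good block, and let $O$ be its set of replaced indices. By (3) and (15),
$$\frac1B\sum_iL[\langle v,X_i^\circ\rangle^{2k}]\le C_k\qquad\text{for all }L\in\mathcal L.$$
The weights $\mathbf 1_{\{i\notin O\}}$ are feasible, so the chosen weights make (14) at most $C_k$ as well.

For $j\le k$, the univariate polynomial $1+z^{2k}-z^{2j}$ is nonnegative and hence a sum of squares. With Cauchy–Schwarz, this gives
$$L[f_i]^2\le k^2\big(1+L[\langle v,X_i\rangle^{2k}]\big),$$
and likewise for $f_i^\circ$.

Put $a_i=1$ for $i\in O$ and $a_i=1-w_i$ otherwise. Then $0\le a_i\le1$, $\sum_ia_i\le8\varepsilon B$, and
$$\widehat F_b-F_b^\circ=\frac1B\sum_{i\in O}w_if_i-\frac1B\sum_ia_if_i^\circ.$$
Apply $L$ and use Cauchy–Schwarz on each sum. We obtain $\|\widehat F_b-F_b^\circ\|_*\le C_k\sqrt\varepsilon\le\eta/20$. Hence every good block satisfies $\|\widehat F_b-F\|_*\le\eta/10$, and
$$\sup_{v\in\mathbb S}|\mathrm{MoM}_K(v)-F(v)|\le\eta/10.\tag{16}$$

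Run the algorithm of Lemma 4 on every $\widehat F_b$, with accuracy $\eta/5$ and failure probability $\delta/2$. With probability at least $1-\delta/2$, a fixed good block returns a vector at which $F\ge F^*-3\eta/5$. Among the $K$ returned vectors, choose $\hat v$ to maximize $\mathrm{MoM}_K$. By (16), $F(\hat v)\ge F^*-4\eta/5$ and $|\mathrm{MoM}_K(\hat v)-F^*|\le9\eta/10$. □

## 5. Conclusions

For every sub-Gaussian distribution, the supremum of a moment process of fixed degree and a nearly optimal direction can be computed to any fixed accuracy in polynomial time. This remains true under a constant fraction of outliers. As a consequence, an intrinsic moment norm attained at a bounded order can be estimated within a factor $1\pm\eta$ in any dimension, and Lipschitz ridge losses can be minimized globally up to $\eta$.

The exponents are large, so the result establishes tractability and is not yet a practical procedure. Proposition 1 shows, under a standard complexity assumption, that the exponent must depend on $\eta$. Its optimal dependence on $\eta$ and $k$ remains open.
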